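# Should the Human Talk Back? Exact Power Laws for Human–Machine Dialogue in Distributed Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

An interpretable classifier has been modeled as a sensor that sends one of $k$ messages to a human, who combines it with a conditionally independent observation. We ask whether the same communication budget would be better spent on a conversation. For every number of classes $m$ and every number of turns $t$, we find the exact power of $k$ at which the best dialogue with $k$ possible transcripts approaches the centralized Bayes error. The upper bound holds for all distributions. The lower bound matches it up to logarithmic factors under a mild density condition. With two classes, conversation never helps. With three or more, every additional turn strictly improves the exponent, which rises from $2/(m-1)$ toward $m/(m-1)$.

## 1. Introduction

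"People do not ask why event P happened, but rather why event P happened instead of some event Q" (Miller, 2019).

Varshney et al. (2018) model a human–machine team as a two-node tandem network. The machine quantizes its evidence to $k$ levels, and the human fuses the result with private evidence and decides. The number $k$ reflects how little can pass through the interface between them. In this model the human never gets to say which alternatives are still in doubt.

We let both parties speak and charge all of their messages to one budget: the whole conversation may have only $k$ possible transcripts. A question from the human then leaves less room for the answer. Is it worth asking?

The answer depends on the number of classes $m$. Varshney et al. study $m=2$, and there we show that a single message is exactly optimal. In general, we prove that the error of the best $t$-turn dialogue exceeds the centralized Bayes error by $k^{-v}$, up to logarithmic factors. The exponent $v$ is given by an explicit recursion whose first values are as follows.

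| classes | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t\to\infty$ |
|---|---|---|---|---|---|
| 2 | 2 | 2 | 2 | 2 | 2 |
| 3 | 1 | 4/3 | 10/7 | 22/15 | 3/2 |
| 4 | 2/3 | 1 | 7/6 | 31/25 | 4/3 |
| 5 | 1/2 | 6/7 | 1 | 11/10 | 5/4 |

With ten classes, for example, each halving of the excess error asymptotically costs $4.5$ bits of one-way explanation. It costs $1.875$ bits in total if the human speaks first, and $0.9$ bits in an unrestricted conversation.

The dialogues that achieve these rates are contrastive. Each speaker names the classes that can still win and reports evidence only about the differences among them. Most of our work goes into proving that no other dialogue does better, including dialogues whose messages are hashes or checksums of the evidence.

We study communication only and make no claim that the optimal messages are easy for a person to read. Section 5 discusses this and other limitations.

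## 2. Problem Setup

The label $Y$ takes the $m=d+1\ge2$ values $0,\dots,d$, each with positive probability. The machine observes $X_1$ and the human observes $X_2$. These are conditionally independent given $Y$, and all distributions are known.

A *$t$-turn dialogue* consists of $t$ messages from alternating speakers. Each message is a function of the speaker's observation and the earlier messages. Its alphabet may depend on the earlier messages and may have just one letter. The dialogue is thus a tree whose leaves are its *transcripts*. The receiver of the last message chooses a class $\hat a$ from the transcript and its own observation. Random choices can be fixed at their best values, so we consider deterministic dialogues.

Let $R_t(k)$ be the infimum of
$$P(\hat a\ne Y)-P_{\rm Bayes}$$
over $t$-turn dialogues with at most $k$ transcripts in which the human decides. Here $P_{\rm Bayes}$ is the Bayes error given $(X_1,X_2)$. The tandem network is the case $t=1$. Put $R_\infty(k)=\inf_tR_t(k)$.

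Let $\mu$ be the law of $X_1$, and let $p_a=P(Y=a\mid X_1)$. Let $\nu$ be the average of the $m$ conditional laws of $X_2$, and let $mq_a$ be the density of the $a$th of them with respect to $\nu$. Both $p$ and $q$ are probability vectors, and conditional independence gives
$$P(\hat a\ne Y)-P_{\rm Bayes}=m\,\mathbb E_{\mu\times\nu}\Big[\max_a p_aq_a-p_{\hat a}q_{\hat a}\Big].\tag{1}$$

The model is *nondegenerate* if, on some common cube $Q\subset\mathbb R^d$, the laws of
$$\xi=\big(\log(p_a/p_0)\big)_{a=1}^d\quad\text{and}\quad\zeta=\big(\log(q_0/q_a)\big)_{a=1}^d$$
both dominate a positive multiple of Lebesgue measure. This holds, for example, if each node has Gaussian features with a class-independent nonsingular covariance and affinely independent class means.

The exponents are defined for integers $j\ge1$ by $v_1(j)=2/j$ and, for $t\ge2$,
$$v_t(j)=\max_{0\le\beta\le1}\ \min_{1\le i\le j}e_i(\beta),\qquad e_i(\beta)=\beta\,\frac{i+1}{j}+(1-\beta)\,v_{t-1}(i).\tag{2}$$
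Informally, $j+1$ classes are in contention, the first message uses a fraction $\beta$ of the bits, and $i+1$ classes survive it.

Both bounds pass through a *score game*. One party holds an integer vector $x$ and the other an integer vector $y$, both indexed by classes. Class $a$ has score $x_a-y_a$, and the loss of a dialogue is
$$\ell(x,y)=\max_a(x_a-y_a)-(x_{\hat a}-y_{\hat a}).$$
Either party may speak first. The map $(x,y)\mapsto(-y,-x)$, followed by a translation if needed, exchanges the parties and preserves all scores.

Throughout, $d$ and a bound on $t$ are fixed and $k$ is large. We write $A\lesssim B$ if $A\le(\log k)^CB$ for a constant $C$ depending only on these fixed quantities, and $A\approx B$ if also $B\lesssim A$. When such relations occur in hypotheses, the constants in the conclusion may depend on theirs.

## 3. Performance Characterization

We first solve the optimization in (2). We then construct dialogues (Lemmas 2 and 3), bound all dialogues from below (Lemmas 4 and 5), and transfer both results to classification.

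**Lemma 1.** *Each sequence $v_t$ is positive, strictly decreasing and convex, with $v_t(1)=2$. For $t,j\ge2$,*
$$v_{t-1}(j)<v_t(j)<1+1/j,$$
*and there is an $h\in\{1,\dots,j-1\}$ such that each of*
$$e_h(1),\qquad\min\{e_h(\beta),e_{h+1}(\beta)\}\ \ (0\le\beta\le1),\qquad e_i(0)\ \ (i>h)\tag{3}$$
*is at most $v_t(j)$. Moreover, $v_t(j)\to1+1/j$ as $t\to\infty$.*

*Proof.* We use induction on $t$. The claims about $v_1$, and the value $v_t(1)=2$, are immediate. Let $V$ be the piecewise linear interpolation of $v_{t-1}$. For $j\ge2$ we have $V(1)>2/j$ and $V(j)<1+1/j$, so there is a unique $s\in(1,j)$ with $V(s)=(s+1)/j$. Put $h=\lfloor s\rfloor$.

Write $s$ as a convex combination of $h$ and $h+1$. The same combination of $e_h(\beta)$ and $e_{h+1}(\beta)$ equals $V(s)$ for every $\beta$, so their minimum is at most $V(s)$. The difference $e_{h+1}-e_h$ is negative at $\beta=0$ and positive at $\beta=1$. Where it vanishes, the convex sequence $i\mapsto e_i(\beta)$ has minimum $V(s)$. Therefore
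$$v_t(j)=V(s)=\frac{s+1}{j}.\tag{4}$$
The remaining inequalities follow from $h\le s<h+1$ and $s<j$.

By (4), $v_t$ is the inverse of $v\mapsto(V^{-1}(v)+1)/v$, evaluated at the integers. This map is a product of two positive, strictly decreasing, convex functions. It is therefore strictly decreasing and convex, and so is its inverse.

Finally, $v_t(j)$ increases to a limit $v_\infty(j)\le1+1/j$. Suppose that $v_\infty(i)=1+1/i$ for all $i<j$. Then the interpolation $V_\infty$ is strictly decreasing on $[1,j]$. In the limit, (4) reads $V_\infty(j)=V_\infty(s)=(s+1)/j$, which forces $s=j$. ∎

Now let $x$ and $y$ be independent and finitely supported, indexed by a set $A$ of $j+1\le m$ classes. Write $x_{ab}=x_a-x_b$. The game is *tie-free* if always $x_{ab}\ne y_{ab}$ for $a\ne b$. It has *width* $r$ if, for each pair, one interval of at most $r$ integers contains all possible values of both $x_{ab}$ and $y_{ab}$.

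We need a quantizer that leaves each set of classes unresolved about as rarely as a uniform grid would for uniform inputs.

**Lemma 2.** *Consider a tie-free game of width $r\le k^3$, and let $n\ge1$. Each possible $x$ can be assigned a cell, meaning a family of integer intervals $I_{ab}\ni x_{ab}$ for $a<b$, such that:*

*(a) $|I_{ab}|\le\max(1,r/n)$;*

*(b) $P(y_{ab}\in I_{ab}\text{ for all }a<b\text{ in }T)\le n^{1-|T|}$ for every nonempty $T\subseteq A$;*

*(c) the number of distinct cells is $\lesssim n^j$.*

*Proof.* Fix $x$. We use dyadic intervals containing $x_{ab}$, so only their lengths need to be chosen. Call $T$ *bad* for the current intervals if it violates (b), or if it is a pair violating (a). Start with all lengths equal to $1$ and each class in its own block. No set is bad, since the game is tie-free.

While there is more than one block, perform the following *stage*, where $\delta$ is the common length for pairs joining different blocks.

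1. Double the lengths of those pairs to $2\delta$.
2. While a bad set exists, choose an inclusion-minimal one $T$ and record it, with its current intervals, as a *witness*. Merge the blocks that meet $T$, and reset the newly internal pairs to length $\delta$.

A set inside one block has the intervals it had at the start of the stage, so it is not bad. Each witness therefore merges at least two blocks, and there are at most $j$ witnesses. The process stops at the latest when $2\delta>\max(1,r/n)$. It leaves no bad set, which proves (a) and (b). The final length $\delta_{ab}$ of a pair is the value of $\delta$ at the stage that joined $a$ and $b$.

To prove (c), fix the ordered list of witness sets and their stages. There are $\lesssim1$ such lists, and each determines all lengths at all times. Among the $x$ with this list, we reveal the final intervals inside a growing set $U$, starting from a single class.

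If $U\ne A$, let $T$ be the earliest witness meeting both $U$ and $A\setminus U$, and let $\delta$ be its stage. No earlier block meets both sides. Hence pairs crossing between the sides have final length at least $\delta$, while pairs inside $T$ have final length at most $\delta$.

Each recorded interval of $T$ is either the final interval or its dyadic parent. In particular, those inside $T\cap U$ are already known. We count the possibilities for the others.

- Each possibility that violates (b) defines an event for $y$ of probability greater than $n^{1-|T|}$. These events are disjoint. They all lie in the event defined by the recorded intervals inside $T\cap U$, which has probability at most $n^{1-|T\cap U|}$ by minimality of $T$. There are thus at most $n^{|T\setminus U|}$ of them.
- A possibility that violates (a) is a single interval of a fixed length exceeding $r/n$. There are at most $n+2$ of these.

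The recorded intervals leave $O(1)$ choices for the final intervals inside $T$. For $a\in U\setminus T$ and $b\in T\setminus U$, pick $c\in T\cap U$. We have $\delta_{cb}\le\delta\le\delta_{ab}$, so all three classes share a block by the end of stage $\delta_{ab}$, and $\delta_{ac}\le\delta_{ab}$. The identity $x_{ab}=x_{ac}+x_{cb}$ then leaves $O(1)$ choices for $I_{ab}$.

Passing from $U$ to $U\cup T$ thus costs $O(n^{|T\setminus U|})$ choices. The product over all steps is $O(n^j)$. ∎

**Lemma 3.** *For a tie-free game of width $r\le k^3$ on $j+1$ classes, any $K\ge1$, and either first speaker, there is a $t$-turn dialogue with $\lesssim K$ transcripts and expected loss $\lesssim rK^{-v_t(j)}$.*

*Proof.* By symmetry, let the holder of $x$ speak first. Take $\beta$ optimal in (2), or $\beta=1$ if $t=1$. The first message is the cell from Lemma 2 with $n=K^{\beta/j}$.

Whenever $y_{ab}\notin I_{ab}$, the receiver knows which of $a,b$ has the lower score, and eliminates it. The set $T$ of survivors contains the best class. Given the cell, a particular $T$ of size $i+1$ occurs with probability at most $n^{-i}$.

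If $i=0$, there is no loss. If $i\ge1$, condition on the cell and on $T$. The vectors $x,y$ remain independent. The game on $T$ has width $r/n$, because each of its intervals contains two distinct integers $x_{ab},y_{ab}$ and satisfies Lemma 2(a).

For $t=1$, choosing any survivor gives expected loss $\lesssim r/n^2=rK^{-2/j}$. For $t>1$, the receiver announces $T$ and, in the same message, starts a $(t-1)$-turn dialogue on $T$ with parameter $K^{1-\beta}$. By induction there are $\lesssim n^jK^{1-\beta}=K$ transcripts, and the expected loss is
$$\lesssim\sum_{i=1}^j n^{-i}\,\frac rn\,K^{-(1-\beta)v_{t-1}(i)}=r\sum_{i=1}^jK^{-e_i(\beta)}\lesssim rK^{-v_t(j)}.\qquad∎$$

For the converse, put $N=k^2$, take $x,y\in\{1,\dots,N\}^d$, and set $x_0=y_0=0$. We track inputs on which class $0$ and a set $S$ of other classes are tied for first place.

Let $S\subseteq\{1,\dots,d\}$ have size $j\ge1$. An *$S$-system with gap $g>0$* is a nonempty set $D$ of pairs $(x,y)$, partitioned into *groups*, with three properties.

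1. Every member has $x_S=y_S$, and distinct members of a group have distinct $x_S$.
2. Any two members $(x,y),(x',y')$ of one group, possibly equal, have $x_a\le y'_a$ for all $a\notin S$.
3. Each group has an axis-parallel box containing all its vectors $x$ and $y$. Boxes of different groups are at sup-norm distance at least $g$.

For $a\in S$, an *$a$-line* is a maximal subset of a group whose members agree on $S\setminus\{a\}$. The total loss of a dialogue on $D$ is
$$W(D)=\sum_{(x,y)\in D}\ \sum_{(x',y')\in D}\ell(x,y').$$

**Lemma 4.** *Let $D$ be an $S$-system with gap at least $w\ge1$. If a dialogue, with any number of turns, has $L$ transcripts and $|D|\ge4mL(3w)^j$, then $W(D)\ge\frac12|D|\,w^{j+1}$.*

*Proof.* Partition $D$ by the transcript and decision produced on $(x,y)$. There are at most $mL$ parts, so at least half of $D$ lies in parts of size at least $2(3w)^j$.

Fix $(x,y)$ in such a part, with decision $c$. At most $(3w)^j$ members of its group are within distance less than $w$ of it on $S$. So at least $(3w)^j$ members $(x',y')$ of the part are either in another group or at distance at least $w$ on $S$. In both cases, some coordinate satisfies $x_a-y'_a\ge w$ or $x'_a-y_a\ge w$.

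The inputs that give a fixed transcript and decision form a product set. The decision on $(x,y')$ and on $(x',y)$ is therefore also $c$. The largest score is always nonnegative, so
$$\ell(x,y')+\ell(x',y)\ge w-(x_c-y_c)-(x'_c-y'_c)\ge w.$$
Summing gives $2W(D)\ge\frac12|D|(3w)^jw$. ∎

Reducing $w$ by a power of $\log k$ gives the form we will use:
$$w\ge k,\quad\text{gap}\gtrsim w,\quad|D|\gtrsim w^jL\quad\Longrightarrow\quad W(D)\gtrsim|D|\,w^{j+1}.\tag{5}$$

The next lemma removes one turn at a time. After each message it breaks some of the ties and keeps the others.

**Lemma 5.** *Let $0<\rho\le1$ and $n\rho\ge k$. Let $D$ be an $S$-system with gap $\gtrsim n$, all of whose lines have $\gtrsim n$ members. If a $t$-turn dialogue has $L$ transcripts and $|D|\gtrsim\rho n^jL$, then*
$$W(D)\gtrsim|D|\,n^{j+1}\rho^{v_t(j)}.$$

*Proof.* For $j=1$, apply (5) with $w=n\rho$. For $j\ge2$ we use induction on $t$. By symmetry and relabeling, the holder of $x$ speaks first and $S=\{1,\dots,j\}$.

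*Step 1: preparing to break ties.* We construct sets $D=D_0\supseteq D_1\supseteq\dots\supseteq D_j$, each of size $\gtrsim|D|$, and integers $g_a\gtrsim n$, with this property: every member of $D_a$ has $\gtrsim n$ members of $D_{a-1}$ above it on its $a$-line, at distances in $[g_a,2g_a)$.

Suppose $D_{a-1}$ is given. The number of $a$-lines of $D$ is $\lesssim|D|/n$. Hence, for some integer $H\gtrsim n$, at most half of $D_{a-1}$ is among the top $H$ members of $D_{a-1}$ on its $a$-line. Every other member has at least $H$ above it. Of those, $\gtrsim n$ lie at distances in $[g,2g)$ for some power of two $g\le N$, and necessarily $g\gtrsim n$. Let $g_a$ be the most frequent such $g$, and let $D_a$ consist of the members that use it.

By averaging over offsets, there are residues $o_a$ and a set $D^-\subseteq D_j$ with $|D^-|\ge4^{-j}|D_j|$ such that every member of $D^-$ satisfies
$$x_a\in[\theta_a,\theta_a+g_a)\quad\text{for some }\theta_a\equiv o_a\pmod{4g_a},\qquad a\in S.$$
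Partition $D^-$ into *new groups* by old group and $\theta$. The new box is the old box with coordinate $a$ restricted to $[\theta_a,\theta_a+3g_a)$ for each $a\in S$. The new boxes are at distance $\gtrsim n$ from one another.

For $T\subseteq S$, a *$T$-partner* of $(x,y)\in D^-$ is a member $(x',y')$ of the same old group with
$$y'_a=x_a\quad(a\in S\setminus T),\qquad y'_a\in[\theta_a+g_a,\theta_a+3g_a)\quad(a\in T).$$
Every member of $D^-$ has $\gtrsim n^{|T|}$ such partners. To find them, move upward once in each coordinate of $T$, taking the coordinates in decreasing order. A move in coordinate $a$ has $\gtrsim n$ choices and lands in $D_{a-1}$, from which the next move is available. Different choices give different endpoints.

*Step 2: fixing the first message.* Partition $D^-$ by the first message $M$. Let $L_M$ be the number of transcripts beginning with $M$, and discard each part smaller than $|D^-|L_M/(2L)$. At least half of $D^-$ remains, and every remaining part $E$ satisfies
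$$|E|\gtrsim\rho n^jL_M.\tag{6}$$
Let $W_E$ be the portion of $W(D)$ in which the first member belongs to $E$. It suffices to show that $W_E\gtrsim|E|\,n^{j+1}\rho^{v_t(j)}$.

*Step 3: choosing which ties to break.* View each member of $E$ as the point $x_S$, labeled by its new group. Lines are taken within a label, and projections retain labels.

Any nonempty set $P$ of labeled grid points in $i$ coordinates can be *regularized* as follows. Round the sizes of the $i$ lines through each point down to powers of two. Keep the set $P'$ of points with the most frequent resulting vector $(\kappa_a)$. Then $|P'|\gtrsim|P|$, and at most $|P|/\kappa_a$ lines in direction $a$ meet $P'$. Repeatedly delete any line, in any direction $a$, with fewer than $\kappa_a|P'|/(2i|P|)$ remaining points. This removes at most half of $P'$. Every surviving $a$-line has $\approx\kappa_a$ points.

Regularize $E$ to obtain $E_j$. Given $E_i$, let $\lambda_i$ be its smallest $\kappa_a$. If $i>1$, project out that coordinate and regularize to obtain $E_{i-1}$. Every line of the projection contains an injective image of a line of $E_i$. Consequently,
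$$\lambda_j\lesssim\lambda_{j-1}\lesssim\dots\lesssim\lambda_1.\tag{7}$$
Put $F_i=\lambda_j\cdots\lambda_{i+1}$, with $F_j=1$. Then $|E_i|\approx|E|/F_i$, and every point of $E_i$ has $\gtrsim F_i$ preimages in $E$.

*Step 4: building a system for the remaining turns.* Fix $i$. Let $S'$ be the coordinates of $E_i$, and put $T=S\setminus S'$. All preimages of a point of $E_i$ have the same $T$-partners. Different points have disjoint sets of preimages and disjoint sets of partners.

For each point of $E_i$, independently choose a uniform preimage and a uniform partner. Pair the $x$ of the preimage with the $y$ of the partner. These pairs, grouped by their labels, form an $S'$-system $D'$. Property 1 is immediate. Property 2 is inherited outside $S$, and for $a\in T$ it follows from $x_a<\theta_a+g_a\le y'_a$. Property 3 holds with the new boxes.

The system $D'$ has $|E_i|$ members, gap $\gtrsim n$, and lines of size $\gtrsim\lambda_i$. All its vectors $x$ send $M$, so on $D'$ the dialogue reduces to one with $t-1$ turns and $L_M$ transcripts. Disjointness of the preimage sets and of the partner sets gives
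$$W_E\gtrsim F_i\,n^{j-i}\,\mathbb E\,W(D')\approx|E|\,n^{j-i}\,\frac{\mathbb E\,W(D')}{|D'|}.\tag{8}$$

*Step 5: choosing $i$.* Write $n_\beta=n\rho^{\beta/j}$ for $0\le\beta\le1$, so that $k\le n_\beta\le n$.

If $t=1$, then $L_M=1$, and we take $i=1$. By (7) and $|E_1|\gtrsim\lambda_1$, we have $|E|\lesssim|E_1|^j$. By (6), $|D'|\gtrsim n_1$. Applying (5) with $w=n_1$ and then (8) gives $W_E\gtrsim|E|\,n^{j+1}\rho^{2/j}$, as required.

Now let $t\ge2$. Call $(i,\beta)$ *admissible* if $F_i\lesssim n_\beta^{j-i}$ and either $\lambda_i\gtrsim n_\beta$ or $\beta=1$. For an admissible pair, (6) gives
$$|D'|\gtrsim\rho^{1-\beta}n_\beta^{\,i}L_M,$$
and we also have $n_\beta\rho^{1-\beta}\ge n\rho\ge k$. Apply the induction hypothesis with parameters $n_\beta$ and $\rho^{1-\beta}$, or apply (5) if $\beta=1$. In either case, (8) yields
$$W_E\gtrsim|E|\,n^{j-i}\,n_\beta^{\,i+1}\rho^{(1-\beta)v_{t-1}(i)}=|E|\,n^{j+1}\rho^{e_i(\beta)}.$$

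It remains to find an admissible pair with $e_i(\beta)\le v_t(j)$. Take $h$ from Lemma 1 and use (7).

- If $\lambda_{h+1}\le n_1$, then $(h,1)$ is admissible.
- If $n_1<\lambda_{h+1}<n$, choose $\beta$ with $n_\beta=\lambda_{h+1}$. Both $(h,\beta)$ and $(h+1,\beta)$ are admissible.
- If $\lambda_{h+1}\ge n$, let $i>h$ be the largest index with $\lambda_i\ge n$. Then $(i,0)$ is admissible.

The three bounds in (3) cover these three cases. ∎

We can now return to classification.

**Theorem 1.** *For all $d,t\ge1$ there is a constant $C$ such that every conditionally independent model with $d+1$ classes satisfies*
$$R_t(k)\le(\log k)^C\,k^{-v_t(d)}\qquad\text{for }k\ge k_0(d,t).$$
*Every nondegenerate model also satisfies*
$$R_t(k)\ge(\log k)^{-C}\,k^{-v_t(d)}$$
*for all sufficiently large $k$.*

*Proof.* For the upper bound, put $\eta=k^{-2}$, $\tilde p_a=\max(p_a,\eta)$ and $\tilde q_a=\max(q_a,\eta)$. Define
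$$x_a=m\lfloor\eta^{-1}\log\tilde p_a\rfloor+a,\qquad y_a=-m\lfloor\eta^{-1}\log\tilde q_a\rfloor.$$
Under $\mu\times\nu$ these vectors are independent. The game has width $\lesssim1/\eta$, and reduction modulo $m$ shows that it is tie-free.

The product $\tilde p_a\tilde q_a$ exceeds $p_aq_a$ by at most $2\eta$, and its logarithm is within $2\eta$ of $(\eta/m)(x_a-y_a)$. The exponential function is $1$-Lipschitz on $(-\infty,0]$. The integrand in (1) is therefore at most $(\eta/m)\ell(x,y)+6\eta$. Apply Lemma 3 with $K=k/(\log k)^{C'}$, where $C'$ is large enough that there are at most $k$ transcripts. Since $v_t(d)\le2$, the upper bound follows.

For the lower bound, consider the diagonal $D=\{(x,x):x\in\{1,\dots,N\}^d\}$ as a single group, with $S=\{1,\dots,d\}$. Lemma 5 with $n=N$ and $\rho=1/k$ shows that every $t$-turn dialogue on the grid with at most $k$ transcripts satisfies
$$N^{-2d}\sum_{x,y}\ell(x,y)\gtrsim Nk^{-v_t(d)}.\tag{9}$$

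By nondegeneracy, $\mu$ and $\nu$ dominate constant multiples of laws under which $\xi$ and $\zeta$ are uniform on $Q$. Set $\xi_0=\zeta_0=0$, so that $p_aq_a=p_0q_0e^{\xi_a-\zeta_a}$. On $Q$, both $p_0$ and $q_0$ are bounded below. The integrand in (1) is thus at least a constant times the loss for the scores $\xi_a-\zeta_a$.

Divide $Q$ into $N^d$ equal subcubes of side $\gamma$. Within each, keep only the lowest corner cube of side $\gamma/4$, which costs another constant factor. For each party and each grid point, independently draw one observation conditioned on its vector lying in the corresponding corner cube. These representatives turn any dialogue into a dialogue on the grid.

The true scores differ from $\gamma(x_a-y_a)$ by at most $\gamma/4$. Since $\ell(x,y)$ is an integer, the true score loss is at least $\gamma\ell(x,y)/2$. The product $\gamma N$ is the side of $Q$, so averaging (9) over the representatives proves the claim. One more factor of $\log k$ absorbs the constants that depend on the model. ∎

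**Theorem 2.** *Every nondegenerate model with $m$ classes satisfies*
$$R_\infty(k)=k^{-m/(m-1)+o(1)}.$$
*If $m\ge3$, then for every $t$ the ratio $R_{t+1}(k)/R_t(k)$ tends to zero polynomially in $k$. In particular, no fixed number of turns attains the optimal exponent.*

*Proof.* Apply Lemma 4 to the diagonal with $w=N/(3(4mk)^{1/d})$, and transfer the bound as in Theorem 1. This gives $R_\infty(k)\ge ck^{-1-1/d}$ for some $c>0$ and all large $k$. Everything else follows from Theorem 1 and Lemma 1. ∎

With two classes, conversation does not help even for small $k$.

**Theorem 3.** *If $m=2$, then $R_t(k)=R_1(k)$ for every model and all $t,k\ge1$.*

*Proof.* Empty messages give $R_t(k)\le R_1(k)$. For the converse, fix a dialogue tree and the human's rules. For each leaf $\omega$, let $B_\omega$ be the set of human observations consistent with the human's messages on the path to $\omega$. Put
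$$G_\omega(p_1)=2\int_{B_\omega}p_{\hat a}q_{\hat a}\,d\nu,$$
an affine function of $p_1=1-p_0$. At an internal node, define $G$ as the sum over the children if the human speaks, and as their maximum if the machine speaks. The probability of a correct decision is at most $\mathbb E\,G_{\rm root}(p_1)$.

By induction, a node with $L$ leaves below it has $G$ equal to a maximum of at most $L$ affine functions. A maximum pools the children's functions, and a sum of convex piecewise linear functions of one variable pools their breakpoints. Each of these affine functions is realized by a *plan* that fixes the machine's message at each of its nodes.

Thus at most $k$ plans suffice at the root. The machine sends the index of its best plan, and the human simulates the dialogue alone. ∎

*Remark.* The results also hold for a budget measured in bits. By Kraft's inequality, a message that reduces the number of available leaves from $L$ to $L'$ can be encoded in $\lceil\log_2(L/L')\rceil$ bits. Every path then uses at most $\log_2k+t$ bits. In a nondegenerate model, $(1/v_t(d)+o(1))\log_2(1/\varepsilon)$ bits are therefore necessary and sufficient for excess error $\varepsilon$.

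*Remark.* Induction using (4) gives
$$v_t(2)=\frac32-\frac1{2^{t+1}-2},\qquad v_t(d)\sim\Big(\frac2d\Big)^{1/t}\quad\text{as }d\to\infty\text{ with }t\text{ fixed}.$$
With many classes, one question from the human reduces the cost of halving the excess error from about $m/2$ bits to about $\sqrt{m/2}$ bits.

## 4. Related Work in Distributed Detection and Communication Complexity

Akofor and Chen (2014) study interactive fusion between two conditionally independent sensors for binary hypotheses. They show that an additional bit from the fusion center can strictly help at a fixed sample size. Theorem 3 shows that, for Bayes error, the gain disappears when the one-way system receives the same total budget. Its proof adapts the upper-envelope reasoning of Blumrosen, Nisan and Segal (2007). They obtain a $k^{-2}$ welfare loss in single-item auctions and show that sequential bidding saves at most a linear factor in communication. Kazemi, Pensia and Jog (2025) limit the benefit of interaction in a different binary problem, where many agents each speak once.

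The one-way exponent $2/(m-1)$ is familiar, and we do not claim it as new. It governs the approximation of convex bodies by polytopes (Dudley, 1974) and the mutual information lost by quantizing an $m$-input channel (Kartowsky and Tal, 2017; Tal, 2017). To our knowledge, the exponents for $m\ge3$ and $t\ge2$, their converses, and the limit $m/(m-1)$ are new.

Trade-offs involving $t$th roots are known for the greater-than function, through round elimination (Miltersen et al., 1998; Sen and Venkatesh, 2008). Those arguments lose constant factors in the number of bits, which here would change the power of $k$. Step 3 of Lemma 5 borrows the thickness and projection method of Raz and McKenzie (1999), and Lemma 2 is in the spirit of geometric cuttings (Chazelle and Friedman, 1990). Benefits from unboundedly many turns also appear for amortized rates and information cost (Ma and Ishwar, 2011; Braverman et al., 2013). Our results concern a single decision under a hard budget.

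## 5. Limitations and Conclusion

We have determined how the value of a fixed communication budget depends on how often a human and a machine take turns. With two classes, the one-way model loses nothing. With more classes it loses a power of the budget in every nondegenerate model, and each additional turn recovers part of that loss.

One limitation is that Theorems 1 and 2 are asymptotic. Their logarithmic factors grow with $m$ and $t$, so they do not identify the best conversation of only a few bits. We also allow the budget to be divided freely among the turns, and do not determine the rates when each message has its own prescribed size.

Another limitation is inherited from the tandem model. The distributions are known, the observations are conditionally independent, and the human follows the prescribed rules exactly. The lower bounds continue to apply to a less capable human, while the upper bounds describe an ideal one.
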